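# Deep Product Random Matrices with Conjugate Mixing: From an Invariance Principle for Minors to Universal Spectral Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deep conjugate-mixing ensemble
$$Q_\ell=c_1W_\ell Q_{\ell-1}+c_2\overline{W_\ell Q_{\ell-1}}+Z_\ell ,\qquad 1\le \ell\le L,$$
and, more generally, Schur complements of block pencils in which each of $J$ independent weight matrices occurs a bounded number of times. The deterministic matrices in the pencil are arbitrary. The underlying real weights have dimensions at most $N$ and independent standardized entries, with uniformly bounded densities and moments of order $2+\delta$. Our main result is an invariance principle for every nonzero polynomial $P$ of bounded degree in the minors of each weight: $\log|P|^2$ lies within $O(JN^{1-\epsilon})$, in mean, of the logarithm of the Gaussian second moment of $P$. For Gaussian weights the bias is $O(J\log N)$, which is optimal. This gives quantitative universality for the eigenvalues and, on the logarithmic scale, for the singular values of all these ensembles, at any depth. When the layers are one fixed matrix polynomial in independent square weights, their conjugates and their transposes, we identify the limiting Lyapunov spectrum as the radial part of a Brown measure. Depth and width may grow at any relative speed. For noise-free widely linear layers, a finite-dimensional variational formula gives this law and reduces to Newman's triangle law in the single-channel case.

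## 1 Introduction

Long products of random matrices describe signal propagation in deep networks, transport in disordered wires and the linearization of chaotic dynamics. Their singular values grow or decay exponentially with the depth, at rates called Lyapunov exponents. For Gaussian factors, Newman [19] found that the exponentiated rates follow a triangle law in large dimension. Isopi and Newman [14] extended this to other i.i.d. entries, and Kargin [17] treated the opposite order of limits by free probability. Joint limits of depth and width were obtained by Hanin and Paouris [12] for Gaussian entries, and by Hanin and Jiang [11] for entries with a bounded density and four moments. In these random matrix models, the mean square growth of a volume element does not depend on its direction.

Complex-valued networks lose this property. A non-holomorphic activation produces both a preactivation and its conjugate [16], so one weight matrix acts in two channels. Kanazawa [15] studied the resulting ensemble $c_1XW+c_2\overline{XW}+Z$ and derived a sextic equation for its Stieltjes transform under a self-averaging assumption. He asked about longer products, more general conjugate-coupled architectures, non-Gaussian entries and the role of free probability. At large depth, these questions concern exponentially large and small singular values, which moment and resolvent estimates do not resolve.

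A similar difficulty arises for eigenvalues at fixed depth. Tao and Vu [21] proved universality for an i.i.d. matrix plus a deterministic matrix of controlled Hilbert–Schmidt norm. Convergence to the Brown measure is now known for polynomials in Ginibre matrices [5, 8] and in GUE matrices [4]; Han [9] treats non-Gaussian polynomials with adjoints. These results concern one fixed polynomial.

We treat both problems through a property that survives weight sharing. Every minor of the output, multiplied by a common denominator, has bounded degree along each rank-one direction of each weight. We prove that the logarithm of any such polynomial is determined, up to $o(N)$ per weight, by its Gaussian second moment. The bound does not depend on the coefficients. It therefore applies at any depth and with arbitrary deterministic matrices, and it requires no estimate of a smallest singular value.

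Comparing a logarithmic determinant with its second moment is an established idea; see Barvinok [1], the martingale argument of [11], and the recent work of Han and Song [10]. The general inequality of Carbery and Wright [3] gives an error proportional to the total degree. Here that is of order $JN$, the size of the quantity being computed. Our improvement comes from a dimension-free Bernstein inequality for polynomials in minors. Its simplest case resembles Yang's bound on the condensation of fermion pairs [22].

Section 2 sets up the models. Section 3 states and proves the main results and then specializes them to conjugate mixing. Section 4 lists what remains open. Two technical arguments are given in the appendices.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_1\ge s_2\ge\cdots$ for singular values. The letter $G$ denotes a matrix, or a family of matrices, with independent real $\mathcal N(0,1)$ entries. The derivative in direction $B$ is $\partial_B$, and $\triangle$ is the Laplacian.

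A polynomial map $P:\mathbb R^{p\times q}\to\mathbb C^D$ belongs to $\mathcal P_\kappa$ if
$$t\mapsto P(Y+txy^\top)\quad\text{has degree at most }\kappa\text{ for all }Y,x,y.$$
Equivalently, $\partial_{xy^\top}^{\kappa+1}P=0$, and this identity extends to complex $x,y$. The class is preserved by translations, by substitutions $Y\mapsto gYh$, by constant-coefficient differential operators, and by fixing all entries outside a submatrix. Its members have degree at most $\kappa$ in each row and each column. If $P\in\mathcal P_\kappa$, then $\|P\|^2$ and $P\otimes P$ lie in $\mathcal P_{2\kappa}$. For a function of several matrices, $P\in\mathcal P_\kappa$ means membership in each matrix separately.

Let $(\mathcal A,\operatorname{tr})$ be a $\mathrm{II}_1$ factor. For $T\in M_k(\mathcal A)$, put
$$\operatorname{ld}T=(\operatorname{Tr}_k\otimes\operatorname{tr})\log|T|\in[-\infty,\infty).$$
This logarithmic Fuglede–Kadison determinant is additive on products and over the diagonal blocks of a block-triangular matrix. The Brown measure of $T$ is characterized by $\operatorname{ld}(z-T)=k\int\log|z-w|\,d\mathrm{Br}_T(w)$. We use two known results.

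- Independent $N\times N$ matrices $G_b/\sqrt N$ have almost surely bounded norms and converge almost surely in $*$-distribution to free circular elements $y_b$. Transposes become adjoints [18].
- For every $T$ in a $\mathrm{II}_1$ factor, the spectral distribution of $|T^L|^{1/L}$ converges weakly to the law of $|w|$ under $\mathrm{Br}_T$ (Haagerup and Schultz [7, Theorem 8.1]).

### 2.2 Problem Setup

The weights are real matrices $Y_1,\dots,Y_J$, each with at most $N\ge2$ rows and columns.

**Assumption.** *All entries of all weights are independent. Each has mean zero, variance one, a density bounded by $K$, and absolute moment of order $2+\delta$ at most $K$, where $0<\delta\le1$.*

The entries need not be identically distributed. A complex weight is $W=(aY+a'Y')/\sqrt N$. The entries of $\sqrt N W$ have variance $v_w=|a|^2+|a'|^2$ and pseudo-variance $\tau_w=a^2+a'^2$. Every pair with $|\tau_w|\le v_w$ can be obtained in this way.

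An *architecture of order $\kappa$* is a matrix
$$Q=\mathcal L_{22}-\mathcal L_{21}\mathcal L_{11}^{-1}\mathcal L_{12},\qquad 
\mathcal L=\begin{pmatrix}\mathcal L_{11}&\mathcal L_{12}\\ \mathcal L_{21}&\mathcal L_{22}\end{pmatrix},\qquad \det\mathcal L_{11}\not\equiv0, \tag{1}$$
where $\mathcal L$ is affine in the weights and a rank-one change of any one weight changes $\mathcal L$ by rank at most $\kappa$. For example, each weight may contribute $\kappa$ terms of the form $RY_jR'$ or $RY_j^\top R'$. No condition is placed on the sizes or norms of the deterministic matrices. The usual linearization rules put sums, products and well-defined inverses in this form.

The recursion in the abstract reads
$$\binom{Q_\ell}{\overline{Q_\ell}}=M_\ell\binom{Q_{\ell-1}}{\overline{Q_{\ell-1}}}+\binom{Z_\ell}{\overline{Z_\ell}},\qquad 
M_\ell=\begin{pmatrix}c_1W_\ell&c_2\overline{W_\ell}\\ \overline{c_2}W_\ell&\overline{c_1}\,\overline{W_\ell}\end{pmatrix}. \tag{2}$$
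This is a block-bidiagonal linear system, so $Q_L$ is an architecture of order two at every depth. With $L=1$ and Gaussian $Q_0,W_1,Z_1$, it is the ensemble of [15].

A *polynomial layer* is a fixed $k\times k$ matrix of noncommutative polynomials with complex coefficients, evaluated at $r$ square matrices $Y_b/\sqrt N$ and their transposes. This includes all polynomials in complex weights, their conjugates, transposes and adjoints. Such a layer has the form (1), with coefficient matrices independent of $N$ and with $\mathcal L_{11}$ unit triangular.

## 3 Asymptotic Spectral Analysis

### 3.1 Main Results

Constants $C<\infty$ and $\epsilon>0$ depend only on $\kappa,K,\delta$, and also on the polynomial when one is fixed. They may change from line to line.

**Theorem 1 (Invariance principle for minors).** *Let $P\in\mathcal P_\kappa$ be a nonzero function of $J$ weights, with values in any $\mathbb C^D$. Under the Assumption,*
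$$\mathbb E\,\Big|\log\|P(Y)\|^2-\log\mathbb E\|P(G)\|^2\Big|\le CJN^{1-\epsilon}. \tag{3}$$
*For Gaussian weights,*
$$0\le\log\mathbb E\|P(G)\|^2-\mathbb E\log\|P(G)\|^2\le CJ\log N. \tag{4}$$

The order in (4) is attained by products of determinants, since $\log N!-\sum_{j\le N}\mathbb E\log\chi_j^2=\log N+O(1)$. Bounded degree in rows and columns would not suffice: for $P=\prod_iY_{ii}$, the mean of $\log|P|$ depends on the entry law at order $N$. Some regularity of that law is also necessary, since for random signs $\mathbb E\log|\det Y|=-\infty$.

For an architecture $Q$ with $n$ columns, define two Gaussian averages, the second for square $Q$:
$$U(t)=\tfrac12\log\mathbb E_G\big[|\det\mathcal L_{11}|^2\det(e^{2t}+Q^*Q)\big],\qquad 
V(z)=\tfrac12\log\mathbb E_G\big|\det\mathcal L_{11}\det(Q-z)\big|^2 .$$

**Theorem 2 (Universality).** *Let $Q$ be an architecture of order $\kappa$ whose weights satisfy the Assumption. For $\varphi\in C_c^2(\mathbb R)$, with $\varphi(-\infty)=0$,*
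$$\mathbb E\,\Big|\sum_{i=1}^n\varphi(\log s_i(Q))-\int\varphi''(t)U(t)\,dt\Big|\le C\|\varphi''\|_{L^1}\big(JN^{1-\epsilon}+n\big). \tag{5}$$
*If $Q$ is square with eigenvalues $z_i$, then for $\varphi\in C_c^2(\mathbb C)$,*
$$\mathbb E\,\Big|\sum_{i=1}^n\varphi(z_i)-\frac1{2\pi}\int\triangle\varphi(z)V(z)\,d^2z\Big|\le C\|\triangle\varphi\|_{L^1}JN^{1-\epsilon}. \tag{6}$$

Neither $U$ nor $V$ depends on the entry laws. For a network with $n\asymp N$ and $J=O(L)$, apply (5) to $\varphi(\cdot/L)$. The empirical law of $L^{-1}\log s_i$ is then universal up to an error $O(N^{-\epsilon}+L^{-1})$, whatever deterministic matrices are placed in the layers. Likewise, (6) gives universality of the eigenvalue law whenever $J=O(n/N)$ and $N\to\infty$. This covers fixed rational expressions with arbitrary matrix coefficients, as well as block-banded matrices whose block size grows arbitrarily slowly.

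For layers of a fixed form we identify the limit. Given a polynomial layer, let $T\in M_k(\mathcal A)$ be its value at free circular elements. Let $u$ be a Haar unitary free from them, acting as $I_k\otimes u$. Denote by $\nu$ the law of $|w|$ under $\mathrm{Br}_{uT}$.

**Theorem 3 (Limiting Lyapunov spectrum).** *Let $M_1,M_2,\dots$ be one fixed polynomial layer evaluated at independent weights satisfying the Assumption. Put $\Pi_L=M_L\cdots M_1$ and $n=kN$. Then*
$$\frac1n\sum_{i=1}^n\delta_{s_i(\Pi_L)^{1/L}}\longrightarrow\nu\qquad\text{weakly in probability as }\min(N,L)\to\infty .$$
*If the layers are identically distributed, with Lyapunov exponents $\chi_i\in[-\infty,\infty)$, then $n^{-1}\sum_i\delta_{e^{\chi_i}}\to\nu$ as $N\to\infty$. The layers need not be invertible.*

### 3.2 Gaussian Weights

For a scalar polynomial $f$ on $\mathbb R^{p\times q}$, put $\hat f=e^{\triangle/2}f$. This map sends the Hermite product $\mathrm{He}_\alpha$ to the monomial $Y^\alpha$, commutes with derivatives, and preserves $\mathcal P_\kappa$. Give polynomials the inner product in which monomials are orthogonal and $\|Y^\alpha\|_{\mathcal F}^2=\alpha!$. Then $\|\hat f\|_{\mathcal F}^2=\mathbb E|f(G)|^2$. The inner product is invariant under $U(p)\times U(q)$, and the adjoint of $\partial_{ij}$ is multiplication by $Y_{ij}$.

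We recall two facts from representation theory [6].

- The polynomials decompose into mutually inequivalent irreducible $GL_p\times GL_q$ modules $\mathcal H_\lambda\cong V^p_\lambda\otimes V^q_\lambda$, indexed by Young diagrams. The module $\mathcal H_\lambda$ is generated by a product of $\lambda_1$ leading principal minors, one for each column of $\lambda$.
- By Pieri's rule, $V_\lambda^p$ occurs in $V_\mu^p\otimes\mathbb C^p$ only when $\lambda$ is $\mu$ with one box added, and then it occurs once.

The generator of $\mathcal H_\lambda$ lies in $\mathcal P_{\lambda_1}$ and has degree $\lambda_1$ in $Y_{11}$. Since $\mathcal P_\kappa$ is a submodule, its scalar members form the orthogonal sum
$$\mathcal P_\kappa=\bigoplus_{\lambda_1\le\kappa}\mathcal H_\lambda=\operatorname{span}\{\text{products of at most }\kappa\text{ minors}\}. \tag{7}$$

**Lemma 1 (Bernstein inequality).** *For $P\in\mathcal P_\kappa$ and every real matrix $B$,*
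$$\mathbb E\|\partial_BP(G)\|^2\le\kappa^3\|B\|_F^2\,\mathbb E\|P(G)\|^2 .$$

*Proof.* It suffices to bound $\partial_B$ on (7) in the norm $\|\cdot\|_{\mathcal F}$. By orthogonal invariance we may take $B$ diagonal, with entries $b_i$.

The gradient $f\mapsto\sum\partial_{ij}f\otimes e_i\otimes e_j$ is equivariant. By Pieri's rule, its component from $\mathcal H_\lambda$ to $\mathcal H_\mu\otimes\mathbb C^p\otimes\mathbb C^q$ vanishes unless $\mu$ is $\lambda$ with one box removed. In that case it is a tensor product of two intertwiners. Thus the $(\mu,\lambda)$ block of $\partial_{ij}$ equals $\alpha_i\otimes\beta_j$. Schur's lemma lets us normalize $\sum_j\beta_j^*\beta_j=1$.

The operator $\sum_jY_{ij}\partial_{ij}$ measures the degree in row $i$. For $f\in\mathcal H_\lambda$, therefore,
$$\|(\alpha_i\otimes1)f\|^2=\sum_j\|(\alpha_i\otimes\beta_j)f\|^2\le\sum_j\|\partial_{ij}f\|^2\le\kappa\|f\|^2 .$$
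So $\|\alpha_i\|\le\sqrt\kappa$, and the Cauchy–Schwarz inequality gives
$$\Big\|\sum_ib_i(\alpha_i\otimes\beta_i)f\Big\|\le\sqrt\kappa\sum_i|b_i|\,\|(1\otimes\beta_i)f\|\le\sqrt\kappa\,\|B\|_F\|f\| .$$
Among diagrams with at most $\kappa$ columns, a box can be added or removed in at most $\kappa$ ways. Each block row and block column of $\partial_B$ thus has at most $\kappa$ nonzero blocks. Hence $\|\partial_B\|\le\kappa^{3/2}\|B\|_F$. ∎

We now prove (4). Its lower bound is Jensen's inequality.

**Step 1. One weight.** We interpolate along the heat flow. For $0<s\le1$, put
$$h_s(Y)=\mathbb E\|P(Y+\sqrt sG)\|^2>0,\qquad w_s=\log h_s,\qquad \phi(s)=\mathbb E\,w_s(\sqrt{1-s}\,G).$$
Lemma 1, applied to $P(Y+\sqrt s\,\cdot)$, gives
$$\|\nabla w_s\|_F\le2\kappa^{3/2}s^{-1/2}\qquad\text{everywhere}. \tag{8}$$
Applying it twice also bounds the second derivatives, locally uniformly in $s$. Since $\partial_sw=\frac12\triangle w+\frac12\|\nabla w\|_F^2$, we obtain
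$$\phi'(s)=\tfrac12\,\mathbb E\|\nabla w_s(\sqrt{1-s}\,G)\|_F^2\le2\kappa^3/s .$$

A second bound is needed near $s=0$. As a polynomial in one entry, $h_s$ has at most $2\kappa$ zeros $\zeta$. Thus $|\partial_{ij}w_s|^{1/2}\le\sum_\zeta|Y_{ij}-\zeta|^{-1/2}$, which has bounded expectation when $s\le1/2$. Using (8) for three quarters of the power,
$$\phi'(s)\le Cs^{-3/4}\sum_{i,j}\mathbb E|\partial_{ij}w_s|^{1/2}\le CN^2s^{-3/4}.$$
Integrating this bound on $(0,N^{-8})$ and the previous one on $(N^{-8},1)$ gives $\phi(1)-\phi(0+)\le C\log N$.

Now $\phi(1)=\log\mathbb E\|P(G)\|^2$. The reverse Fatou lemma gives $\phi(0+)\le\mathbb E\log\|P(G)\|^2$, because $w_s\le h_s$ has a polynomial majorant. This proves (4) for $J=1$. Applied to $P\otimes P$, it also yields
$$\mathbb E\|P(G)\|^4\le N^C\big(\mathbb E\|P(G)\|^2\big)^2. \tag{9}$$

**Step 2. Several weights.** Put
$$\Xi_j=\mathbb E\log\mathbb E_G\|P(Y_1,\dots,Y_j,G_{j+1},\dots,G_J)\|^2 .$$
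The inner expectation equals $\|\tilde P(Y_1,\dots,Y_j)\|^2$, where $\tilde P\in\mathcal P_\kappa$ is the vector of normalized Hermite coefficients in the remaining weights. For almost every $Y_1,\dots,Y_{j-1}$, it is a nonzero function of $Y_j$. Any bound on $|\mathbb E\log\|P(Y)\|^2-\log\mathbb E\|P(G)\|^2|$ for one weight therefore bounds $|\Xi_j-\Xi_{j-1}|$. Summing over $j$ proves (4). The same reduction applies to non-Gaussian weights.

### 3.3 Non-Gaussian Weights

**Lemma 2.** *Let $f\in\mathcal P_\kappa$ be scalar, defined on $j\times q$ matrices. Write $\hat f=\sum c_\alpha Y^\alpha$, and let $\hat f_d$ be its homogeneous part of degree $d$. For complex $W$,*
$$|\hat f_d(W)|^2\le2^{\kappa j}\,\frac{(\kappa\|W\|^2)^d}{d!}\,\|\hat f_d\|_{\mathcal F}^2. \tag{10}$$
*Moreover, $|c_\alpha|\le C^d\|\hat f\|_{\mathcal F}/\sqrt{d!}$ whenever $|\alpha|=d$.*

*Proof.* Write $\hat f_d(W)=\operatorname{Tr}(R^\top W^{\otimes d})$, where the $j^d\times q^d$ matrix $R$ is invariant under simultaneous permutations of the tensor factors. Then $\|\hat f_d\|_{\mathcal F}^2=d!\,\|R\|_F^2$.

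For each of the $\kappa^d$ assignments of the factors to $\kappa$ groups, consider the tensors in $(\mathbb C^j)^{\otimes d}$ that are antisymmetric within every group. They form a space of dimension at most $2^{\kappa j}$. By (7), the range of $R$ lies in the sum of these spaces. Hence $\operatorname{rank}R\le\kappa^d2^{\kappa j}$. The bound $|\hat f_d(W)|\le\sqrt{\operatorname{rank}R}\,\|R\|_F\|W\|^d$ now gives (10).

If $c_\alpha\ne0$, the support of $\alpha$ meets at most $d$ rows and has at most $\kappa$ points in each row and column. Restrict $\hat f_d$ to these rows, which does not increase its norm. Let $W$ have independent uniform phases on the support and zeros elsewhere. Then $\|W\|\le\kappa$ and $c_\alpha=\mathbb E[\hat f_d(W)\overline{W^\alpha}]$. Apply (10) with $j\le d$. ∎

**Lemma 3.** *Let $x$ have at most $N$ independent real coordinates, with densities and second moments bounded by $K'$. Let $h\ne0$ be a real polynomial of degree at most $d$, and let $|h|_1$ be the sum of the absolute values of its coefficients. Then $\zeta=\log(|h(x)|/|h|_1)$ satisfies*
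$$\mathbb E\exp\big(|\zeta|/(C\log N)\big)\le2,\qquad C=C(d,K').$$

*Proof.* For a nonzero polynomial $g$ in one variable, $|g'/g|$ is at most its degree divided by the distance to its zeros. Apply this to every derivative of $h$, in every variable. For $t\ge2$, outside an event of probability $N^C/t$, we have $|x_i|\le t$ for all $i$ and $|\partial^\alpha h(x)|\le t^{|\alpha|}|h(x)|$ for all $\alpha$. Then $|h(x)|\le t^d|h|_1$, while Taylor expansion at $x$ gives $|h|_1\le(Nt)^C|h(x)|$. Thus $\mathbb P(|\zeta|>C\log(Nt))\le N^C/t$, which implies the claim. ∎

We now prove (3). Put $\xi=\log\|P(Y)\|^2$.

**Step 1. Concentration.** As a function of one row, $\|P\|^2$ is almost surely a nonzero polynomial $h$ of degree at most $2\kappa$. Hence $\xi=\log|h|_1+\zeta$, and the first term does not depend on that row. Reveal the rows one at a time. By Lemma 3, each Doob martingale increment is conditionally subexponential at scale $C\log N$. Consequently,
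$$\operatorname{Var}\xi\le CJN\log^2N,\qquad 
\log\mathbb Ee^{s(\xi-\mathbb E\xi)}\le Cs^2JN\log^2N\quad\Big(0<s\le\frac1{C\log N}\Big). \tag{11}$$
It remains to compare $\mathbb E\xi$ with $\log\mathbb E\|P(G)\|^2$. By Step 2 of Section 3.2, we may assume $J=1$.

**Step 2. Truncation.** Set $a=\delta/12$. Condition every entry on having modulus at most $N^{1/2-a}$. Write $m_e$ for the resulting law of entry $e$, and $\mathbb E'$ for the new expectation. Densities and second moments remain bounded, so Lemma 3 and (11) still apply.

A row violates the truncation with probability at most $KN^{-\delta/4}$. By Lemma 3 and the Cauchy–Schwarz inequality, changing the law of one row changes $\mathbb E\xi$ by at most $CN^{-\delta/8}\log N$. Thus
$$|\mathbb E\xi-\mathbb E'\xi|\le CN^{1-\epsilon}. \tag{12}$$
We also have, for every fixed $l\ge1$,
$$\Big|\int\mathrm{He}_l\,dm_e\Big|\le C_lN^{l/2-1-a}. \tag{13}$$
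For $l=1,2$, the untruncated integral is zero, and the discarded tail is $O(N^{-(1/2-a)(2+\delta-l)})$. For $l\ge3$, the integral is $O(N^{(1/2-a)(l-2)})$.

**Step 3. Comparison of second moments.** Let $\gamma$ be the standard Gaussian law and $f=\|P\|^2\in\mathcal P_{2\kappa}$. For complex $t$, define
$$F(t)=\int f\;d\bigotimes_e\big((1-t)\gamma+tm_e\big)=\sum_\alpha c_\alpha\prod_{e:\,\alpha_e>0}t\int\mathrm{He}_{\alpha_e}\,dm_e .$$
There are at most $(2\kappa N^2)^m/m!$ relevant multi-indices with support size $m$, and each has degree $d\le2\kappa m$. For $|t|\le3$, Lemma 2 and (13) bound each corresponding term by
$$\|\hat f\|_{\mathcal F}\;C^mN^{-m(1+a)}\big(N^d/d!\big)^{1/2}.$$
With $x=N^{-a/2\kappa}$, we have $N^d/d!\le x^{-d}e^{xN}\le N^{am}e^{xN}$. By (9), $\|\hat f\|_{\mathcal F}\le N^CF(0)$. Summing over $m$ gives
$$\max_{|t|\le3}|F(t)|\le N^CF(0)\exp\big(xN/2+CN^{1-a/2}\big)\le F(0)e^{CN^{1-\epsilon}}. \tag{14}$$
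This bounds $F(1)$ from above.

For the reverse bound, consider polynomials $g$ of degree at most $\kappa$ in one variable. Lemma 3, in dimension one, gives $\int|g|^2d\gamma\le C\int|g|^2dm_e$. On these polynomials, the sesquilinear form defined by $(1-t)\gamma+tm_e$ therefore has norm at most $1+C|1-t|$ relative to $L^2(m_e)$. Taking tensor products, we get $|F(t)|\le CF(1)$ for $|t-1|\le N^{-2}$.

Apply Hadamard's three-circles theorem about $t=1$, with radii $N^{-2}$, $1$ and $2$. With $\theta=\log2/\log(2N^2)$, it gives
$$F(0)\le\big(CF(1)\big)^\theta\big(F(0)e^{CN^{1-\epsilon}}\big)^{1-\theta}.$$
After decreasing $\epsilon$ to absorb the factor $1/\theta$, we conclude that
$$\big|\log\mathbb E'\|P\|^2-\log\mathbb E\|P(G)\|^2\big|\le CN^{1-\epsilon}. \tag{15}$$

**Step 4. From moments to the logarithm.** Let $\psi(s)=\log\mathbb E'e^{s\xi}$. Applying (15) to $P$ and to $P\otimes P$, and using (9), gives $\psi(2)\le2\psi(1)+CN^{1-\epsilon}$. For $0<s<1$, convexity gives $(2-s)\psi(1)\le\psi(s)+(1-s)\psi(2)$. Hence $s\psi(1)\le\psi(s)+CN^{1-\epsilon}$. Jensen's inequality and (11) now yield
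$$0\le\psi(1)-\mathbb E'\xi\le CsN\log^2N+CN^{1-\epsilon}/s .$$
Take $s$ to be a small constant times $N^{-\epsilon/2}$. Together with (12), (15) and the variance bound in (11), this proves (3) and completes the proof of Theorem 1. ∎

### 3.4 Linearization and Proof of Theorem 2

Every minor of $\mathcal L$ lies in $\mathcal P_\kappa$, since a determinant has degree at most $\kappa$ along a direction of rank at most $\kappa$. By the Schur complement formula, $\det\mathcal L_{11}$ times any minor of $Q$ is a minor of $\mathcal L$. Therefore
$$|\det\mathcal L_{11}|^2\det(e^{2t}+Q^*Q)=\sum_me^{2t(n-m)}\big\|\det\mathcal L_{11}\cdot{\textstyle\bigwedge^m}Q\big\|_F^2$$
is the squared norm of a nonzero element of $\mathcal P_\kappa$. Theorem 1 applies to it, uniformly in $t$. Half of its logarithm differs by at most $n$ from
$$\log|\det\mathcal L_{11}|+\sum_i\max(t,\log s_i).$$
Integrate against $\varphi''$. Since $\int\varphi''=0$ and $\int\varphi''(t)\max(t,x)\,dt=\varphi(x)$, we obtain (5).

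For square $Q$, the polynomial $\det\mathcal L_{11}\det(Q-z)$ is the determinant of a shifted pencil. It lies in $\mathcal P_\kappa$ and is nonzero for all but finitely many $z$. Apply Theorem 1 and integrate against $\triangle\varphi/2\pi$ to obtain (6). ∎

### 3.5 Identification of the Limit

We need a lower bound at fixed degree. It is closely related to the Brown measure theorems [4, 8, 9]. Appendix A proves the version required here, with real weights and matrix coefficients.

**Lemma 4.** *If $p$ is a polynomial layer with $p(0)$ invertible, then*
$$\liminf_{N\to\infty}N^{-1}\,\mathbb E\log|\det p(G/\sqrt N)|\ge\operatorname{ld}p(y).$$

*Proof of Theorem 3.* Fix $\rho>0$ and put
$$\Psi(\rho)=\int\log\max(\rho,x)\,d\nu(x),\qquad \xi_{N,L}=\frac1{2nL}\log\det(\rho^{2L}+\Pi_L^*\Pi_L).$$
Define $\Gamma(M)=\bigoplus_{m=0}^n\rho^{n-m}\bigwedge^mM$. The determinant above equals $\|\Gamma(M_L)\cdots\Gamma(M_1)\|_F^2$. The product lies in $\mathcal P_\kappa$, with $\kappa$ depending only on the layer. Theorem 1 gives, uniformly in $L$,
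$$\mathbb E|\xi_{N,L}-\Psi_{N,L}|\le CN^{-\epsilon},\qquad \Psi_{N,L}=\frac1{2nL}\log\mathbb E_G\det(\rho^{2L}+\Pi_L^*\Pi_L). \tag{16}$$
We show that $\Psi_{N,L}\to\Psi(\rho)$. The weights are Gaussian in Steps 1–3.

**Step 1. The free model.** Let $\pi_L$ be a product of $L$ copies of $T$, built from free circular systems that are also free from $u$. We have
$$(uT)^L=u^L\,(u^{-(L-1)}Tu^{L-1})\cdots(u^{-1}Tu)\,T .$$
The unitary $u^L$ and the systems $u^{-i}yu^i$, $0\le i<L$, are free. Indeed, in an alternating product of centered words, the power of $u$ between consecutive words in $y$ never vanishes. Thus $(uT)^L$ and $u\pi_L$ have the same $*$-distribution.

The measure $\mathrm{Br}_{uT}$ is rotation invariant. Factoring $z-(uT)^L$ into linear factors therefore gives
$$\operatorname{ld}(z-u\pi_L)=kL\,\Psi(\rho)\qquad(|z|=\rho^L). \tag{17}$$
The Haagerup–Schultz theorem gives
$$\Psi_{\infty,L}:=\frac1{2kL}\operatorname{ld}(\rho^{2L}+\pi_L^*\pi_L)\longrightarrow\Psi(\rho).$$

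**Step 2. Upper bound.** For fixed $L$, asymptotic freeness and (16) imply $\Psi_{N,L}\to\Psi_{\infty,L}$. The sequence $L\Psi_{N,L}$ is subadditive in $L$, by independence and submultiplicativity of the Frobenius norm. Hence $\limsup\Psi_{N,L}\le\Psi_{\infty,L_0}$ for every $L_0$, as $\min(N,L)\to\infty$. Let $L_0\to\infty$.

**Step 3. Lower bound.** The positive map $\mathcal K(X)=\mathbb E\,\Gamma(M)X\Gamma(M)^*$ acts on a space of dimension $4^n$. Let $\varrho$ be its spectral radius. Positivity gives $\operatorname{Tr}\mathcal K^L(I)\ge\|\mathcal K^L(I)\|=\|\mathcal K^L\|\ge\varrho^L$. Thus, at every depth,
$$\Psi_{N,L}\ge\frac1{2n}\log\varrho. \tag{18}$$

The law of $M$ is invariant under conjugation by $I_k\otimes O$ for every $O\in O(N)$; we abbreviate this matrix to $O$. For $|\omega|=1$, conjugation by the unitary $\bigoplus_m\bigwedge^m(\omega O)$ therefore commutes with $\mathcal K$. Its composition with $\mathcal K^{L_0}$ has spectral radius $\varrho^{L_0}$ and trace $\mathbb E|\det(\rho^{L_0}+\omega O\Pi_{L_0})|^2$. Consequently,
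$$\mathbb E|\det(z-O\Pi_{L_0})|^2\le4^n\varrho^{L_0}\qquad(|z|=\rho^{L_0}). \tag{19}$$

Take $O=O_2O_1$, where $O_i=(1+S_i)(1-S_i)^{-1}$ and $S_i=(G_i-G_i^\top)/\sqrt N$ are built from new Gaussian matrices. Let $\sigma$ be the standard semicircle law. Each $O_i$ converges to a unitary of trace
$$\int\frac{1-2x^2}{1+2x^2}\,d\sigma(x)=0.$$
The two limits are free, so their product is a Haar unitary. Moreover, $\det(z-O\Pi_{L_0})=\det(z-O_1\Pi_{L_0}O_2)$, and
$$(1-S_1)(z-O_1\Pi_{L_0}O_2)(1-S_2)=z(1-S_1)(1-S_2)-(1+S_1)\Pi_{L_0}(1+S_2).$$
The right side is a polynomial layer. We choose the phase of $z$ so that its constant term is invertible, and apply Lemma 4.

The quantities $N^{-1}\mathbb E\log\det(1-S_i)$ converge to their free values, since they are spectral averages of $\frac12\log(1+x^2)$. By (17),
$$\liminf_{N\to\infty}\frac1n\mathbb E\log|\det(z-O\Pi_{L_0})|\ge L_0\Psi(\rho).$$
Jensen's inequality and (19) give $\liminf_N\frac1{2n}\log\varrho\ge\Psi(\rho)-L_0^{-1}\log2$. Let $L_0\to\infty$ and use (18).

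**Step 4. Conclusion.** By (16), $\xi_{N,L}\to\Psi(\rho)$ in mean for all weights satisfying the Assumption. Also, $\xi_{N,L}$ is within $1/L$ of $n^{-1}\sum_i\log\max(\rho,s_i^{1/L})$. This last function is convex in $\log\rho$, and its right derivative is the empirical distribution function. Convergence for each $\rho$ thus implies weak convergence.

For identically distributed layers and fixed $N$, the subadditive ergodic theorem gives $\xi_{N,L}\to n^{-1}\sum_i\max(\log\rho,\chi_i)$ almost surely. Fatou's lemma then proves the second assertion. ∎

### 3.6 Widely Linear Layers and Their Reductions

For layers linear in the weights, $\nu$ is determined by a finite-dimensional problem. The formula below belongs to the family of determinant formulas developed by Mai and Speicher [13], Kargin [23], and Han and Song [10]. We derive it in Appendix B for completeness. Its interpretation as a Lyapunov law comes from Theorem 3.

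**Proposition 1.** *Let $M=\sum_bA_b\otimes Y_b/\sqrt N$ and $\Phi(B)=\sum_bA_bBA_b^*$. Put $\omega(x)=\log x+x^{-1}-1$ for $x\ge1$, and $\omega(x)=0$ for $0\le x\le1$. Then $\nu([0,\rho])$ is the right derivative, with respect to $\log\rho$, of*
$$\Psi(\rho)=\log\rho+\frac1{2k}\inf_{B\succ0}\operatorname{Tr}\,\omega\big(\rho^{-2}B^{-1/2}\Phi(B)B^{-1/2}\big). \tag{20}$$
*The objective is geodesically convex in $B$.*

The infimum vanishes exactly when $\rho^2$ is at least the spectral radius of $\Phi$, by the Collatz–Wielandt formula. The upper edge $\rho_+$ of $\nu$ is therefore the square root of that spectral radius.

For the conjugate-mixing layer (2), with $\circ$ denoting the entrywise product,
$$\Phi(B)=\Lambda(\Sigma_W\circ B)\Lambda^*,\qquad 
\Lambda=\begin{pmatrix}c_1&c_2\\ \overline{c_2}&\overline{c_1}\end{pmatrix},\qquad 
\Sigma_W=\begin{pmatrix}v_w&\tau_w\\ \overline{\tau_w}&v_w\end{pmatrix}.$$
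Suppose that $v_w=1$ and that $c_1,c_2,\tau_w$ are real. The objective is invariant under scaling of $B$, complex conjugation, and exchange of the two coordinates. By geodesic convexity, it suffices to take $B=\left(\begin{smallmatrix}1&b\\ b&1\end{smallmatrix}\right)$ with $b$ real. Hence
$$\Psi(\rho)=\log\rho+\frac14\inf_{-1<b<1}\sum_\pm\omega\left(\frac{(c_1\pm c_2)^2(1\pm\tau_wb)}{\rho^2(1\pm b)}\right). \tag{21}$$
This formula has the following consequences.

- For $c_1=1$ and $c_2=0$, symmetry gives $b=0$. Then $\nu([0,\rho])=\rho^2$ on $[0,1]$, which is the triangle law.
- For real weights, $\tau_w=1$, the variable $b$ drops out. The law is an equal mixture of triangle laws with edges $|c_1\pm c_2|$.
- In general, $\rho_+^2$ is the larger root of
$$x^2-(1+\tau_w)(c_1^2+c_2^2)\,x+\tau_w(c_1^2-c_2^2)^2=0 .$$

Replacing $W$ by $iW$ reverses the sign of $\tau_w$ and multiplies $M$ on the right by a unitary. It leaves the singular values of one layer unchanged, but generally changes $\rho_+$. So, unlike in the free scalar theory [17], the singular values of one layer do not determine the Lyapunov spectrum.

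## 4 Conclusions

Under the Assumption, the logarithm of a polynomial of bounded degree in minors is determined by one Gaussian second moment, with an error $O(N^{1-\epsilon})$ per weight. This gives universality for architectures of bounded order, with arbitrary deterministic matrices and at any depth. For fixed polynomial layers, the limiting Lyapunov spectrum is given by free probability.

We have not reached the endpoint of finite variance, and the exponent $\epsilon$ is not optimized. Estimate (5) concerns the logarithmic scale, so it is not a statement about the sextic law at fixed depth. Theorem 3 gives no rate. Entrywise nonlinear activations destroy the rank-one structure used here and would require a further idea.

## Appendix A. A Lower Bound for Polynomial Determinants

We prove Lemma 4. The idea is to use a thin border of the weights to raise the smallest singular values.

**Step 1. Reduction.** Linearize $p$ and multiply by the inverse of the constant term. It then suffices to treat
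$$H=I-\sum_aA_a\otimes X_a ,$$
where $X_a$ runs over the matrices $G_b/\sqrt N$ and their transposes. Write $X_{a^\top}=X_a^\top$, and let $k$ now denote the size of the $A_a$.

Both sides of the lemma are additive under simultaneous block triangularization. We may thus assume that the $A_a$ act irreducibly and are not all zero. By Burnside's theorem, the products $A_w=A_{a_1}\cdots A_{a_l}$ over nonempty words span $M_k(\mathbb C)$. Hence so do those with $l\ge2$. Put $w^\top=a_l^\top\cdots a_1^\top$, and extend this notation and $A_w$ linearly.

Split $N=N'+j$. Let $H'$ be the pencil evaluated at the upper-left $N'\times N'$ corners. We call the remaining entries the border.

**Step 2. Evaluation at a complex border.** Let $f\in\mathcal P_\kappa$ be defined on $j\times q$ matrices, with $j,q\le N$. Let $Z$ be complex with $\|Z\|\le R$. We have $f(\sqrt NZ)=\mathbb E\hat f(\sqrt NZ+iG)$, and $\mathbb E\|\sqrt NZ+iG\|^{2d}\le(CN)^d$ for $d\le\kappa N$. By (10),
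$$|f(\sqrt NZ)|^2\le2^{\kappa j}\sum_{d\le\kappa j}\frac{(CN)^d}{d!}\;\mathbb E|f(G)|^2\le(CN/j)^{\kappa j}\,\mathbb E|f(G)|^2 .$$
The border of each weight consists of two such strips, one of them transposed. Applying the bound to each strip in turn gives
$$\mathbb E\big[|\det H|^2\mid\text{corners}\big]\ge(CN/j)^{-Cj}\,|\det H(\text{corners},Z)|^2 \tag{22}$$
for every complex border $Z$ of bounded norm.

**Step 3. Perturbations produced by the border.** Let $w=a_1\cdots a_l$ with $l\ge2$, and let $D$ be an $N'\times N'$ matrix of rank at most $m$ and bounded norm. Write $D=E_0E_l^*$, with bounded factors having $m$ columns, and pad the factors with zero rows.

Choose $N\times m$ matrices $E_1,\dots,E_{l-1}$ supported on the last $j$ coordinates, such that their columns and the conjugates of these columns are orthonormal. Vectors $(e+ie')/\sqrt2$ provide such a choice using $2m(l-1)$ coordinates.

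Starting from a zero border, add $E_{i-1}E_i^*$ to $X_{a_i}$ for $1\le i\le l$. This also adds $\overline{E_i}\,\overline{E_{i-1}}^{\,*}$ to $X_{a_i^\top}$, and it leaves the corners unchanged. The block of $H$ on the last $j$ coordinates is unipotent. In its Schur complement, orthogonality leaves only the forward path and the reversed path. Therefore
$$\det H=\det\big(H'-A_w\otimes D-A_{w^\top}\otimes D^\top\big). \tag{23}$$
Using disjoint coordinates, we can produce any fixed number of such terms at once, provided $j\ge C_0m$.

There are now two cases.

- Suppose that some linear combination $q$ of nonempty words has $A_q\ne0=A_{q^\top}$. Multiply $q$ by words on both sides. Then (23) produces $B\otimes D$ for every $B$ in a basis of $M_k(\mathbb C)$. It therefore produces every perturbation of $H'$ of rank at most $m$ and norm at most one. Put $\Omega=I$.
- Otherwise, $A_q\mapsto A_{q^\top}$ is a well-defined involutive linear anti-automorphism of $M_k(\mathbb C)$. By the Skolem–Noether theorem, it has the form $B\mapsto\Omega^{-1}B^\top\Omega$ with $\Omega^\top=\pm\Omega$. Then $(\Omega H')^\top=\pm\Omega H'$, and (23) changes $\Omega H'$ by terms $\Omega B\otimes D\pm(\Omega B\otimes D)^\top$. It therefore produces every perturbation of $\Omega H'$ with the same symmetry, rank at most $m$ and norm at most one.

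Take $m$ even. In either case we can increase the $m$ smallest singular values of $\Omega H'$ by one. For this, use the singular value decomposition, Takagi's factorization, or the normal form of a complex skew-symmetric matrix, as appropriate. In the skew-symmetric case $k$ is even. Thus some bounded border satisfies
$$|\det H|\ge|\det\Omega|^{-N'}\prod_{i\le kN'-m}s_i(\Omega H'). \tag{24}$$

**Step 4. Passage to the limit.** Fix $\theta<1$ close to one. Put $\eta=1-\theta^2$ and $N'=\lfloor\theta^2N\rfloor$, and let $m$ be the largest even integer at most $j/C_0$.

The singular value distribution of $\Omega H'$ converges to that of $\Omega H(\theta y)$. The product in (24) omits a positive fraction, of order $\eta$, of the smallest values. If $\operatorname{ld}H(\theta y)$ is finite, the remaining ones stay away from zero, and their logarithmic average converges. Since the limiting operator is bounded, (22) and (24) give
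$$\liminf_{N\to\infty}\frac1{2N}\log\mathbb E|\det H|^2\ge\theta^2\operatorname{ld}H(\theta y)-C\eta\log(1/\eta).$$
The inequality is trivial if $\operatorname{ld}H(\theta y)=-\infty$.

The function $\theta\mapsto\operatorname{ld}H(\theta y)=k\int\log|1-\theta w|\,d\mathrm{Br}_{I-H(y)}(w)$ is subharmonic. A segment is non-thin at its endpoints [20, Theorem 3.8.3], so the upper limit of this function as $\theta\uparrow1$ equals $\operatorname{ld}H(y)$. Finally, (4) replaces $\frac12\log\mathbb E|\det H|^2$ by $\mathbb E\log|\det H|$ at a cost $O(\log N)$. ∎

## Appendix B. The Variational Formula

We prove Proposition 1. Here $T=\sum_bA_b\otimes y_b$. The family $(uy_b)$ is again free circular, so $k\Psi(\rho)=\operatorname{ld}(T-\rho)$.

For $\eta>0$, let $V_1$ and $V_2$ be the images under $\mathrm{id}\otimes\operatorname{tr}$ of $\eta(|T^*-\rho|^2+\eta^2)^{-1}$ and $\eta(|T-\rho|^2+\eta^2)^{-1}$. The Dyson equation for the Hermitization of $T-\rho$, an operator-valued semicircular element plus a constant [18], reads
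$$V_1^{-1}=R_1+\rho^2R_2^{-1},\qquad V_2^{-1}=R_2+\rho^2R_1^{-1},\qquad R_1=\eta+\Phi(V_2),\quad R_2=\eta+\Phi^*(V_1).$$
For $B\succ0$, put $R(B)=\eta+\Phi(B)$. Let $\beta_i$ be the eigenvalues of $B^{-1}R(B)$, and define
$$I_\eta(B)=\sum_i\omega(\beta_i/\rho^2)+\eta\operatorname{Tr}B .$$

This function is geodesically convex. Indeed, the matrix geometric mean $\#$ satisfies $R(B\#B')\preceq R(B)\#R(B')$, is monotone, and commutes with exterior powers [2]. Hence the ordered vector $(\log\beta_i)$ at $B\#B'$ is weakly majorized by the average of its values at $B$ and $B'$. The function $\omega(e^x)$ is convex and nondecreasing, and $\operatorname{Tr}B$ is geodesically convex.

At $B=V_2$ we have $B^{-1}R(B)=\rho^2+R_2R_1$, so every $\beta_i$ exceeds $\rho^2$. Near this point,
$$I_\eta(B)=\log\det R(B)-\log\det B+\rho^2\operatorname{Tr}\big(BR(B)^{-1}\big)+\eta\operatorname{Tr}B-k-k\log\rho^2 .$$
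The Woodbury identity gives $R_1^{-1}-\rho^2R_1^{-1}V_2R_1^{-1}=V_1$. The gradient at $V_2$ is therefore $\Phi^*(V_1)-V_2^{-1}+\rho^2R_1^{-1}+\eta=0$. So $V_2$ is a global minimizer, and
$$\frac d{d\eta}I_\eta(V_2)=\operatorname{Tr}V_1+\operatorname{Tr}V_2=\frac d{d\eta}\operatorname{ld}\big(|T-\rho|^2+\eta^2\big).$$
As $\eta\to\infty$, we have $\eta V_2\to I$, and hence $I_\eta(V_2)=k\log(\eta^2/\rho^2)+o(1)$. It follows that
$$\operatorname{ld}\big(|T-\rho|^2+\eta^2\big)=k\log\rho^2+\min_{B\succ0}I_\eta(B).$$
Both sides increase with $\eta$. Taking the infimum over $\eta>0$ proves (20), and convexity passes to the limit $\eta\downarrow0$. ∎
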